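# Frame Preserving Algorithms for Octagons: Linearly Many Constraints per Instruction in Non-Blocking Programs of Bounded Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the known implementations of the Octagon abstract domain, sparse ones included, a single test can take time quadratic in the number $n$ of variables. We show that programs that do not block can avoid this cost without losing precision. Consider a structured program of size $N$ and nesting depth $d$, whose loops can terminate from every state of their entry invariant. We build a system of $O(ndN)$ constant-size constraints, in place of the usual $O(n^2N)$. Its least solution gives the same final octagon and proves the same assertions as the usual least fixpoint. It is solved in $O(ndN)$ operations if there is no loop, and in $O(hndN)$ operations if the variables are integers that the invariants confine to $[-h,h]$. For Boolean programs of this kind with depth two, the time is $O(N^2)$, and we prove unconditionally that no deterministic random access machine achieves $O(N^{2-\varepsilon})$.

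## 1 Introduction

A static analyzer pays for the relations it tracks between variables. With intervals, an instruction only concerns the variables it mentions. With octagons [13], which bound all sums and differences of two variables, a test on two variables may change the bounds of almost every pair. Even with incremental closure [4, 17], a test has quadratic cost, and so has the join that follows it.

For this reason, large analyzers such as Astrée [6] apply octagons to small packs of variables and give up the relations across packs. Several works reduce the cost without giving anything up. Singh et al. [19] decompose octagons into independent blocks. Gange et al. [7], for zones, and Jourdan [12], for octagons, avoid storing the relations that follow from interval bounds. These methods are efficient when few variables are related. However, their worst case is still quadratic per instruction, even for a conditional whose input and output are both sparse (Example 2.4).

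In this paper, we use a property of the program instead of a property of the matrices. A test discards states, but a conditional does not: each state goes through one of its branches. Hence, whatever the branches learn about two variables that the conditional does not mention is cancelled exactly by the join. Moreover, these temporary bounds are not needed to compute those that survive. A statement on $k$ variables that does not block can therefore be analyzed with only $O(k)$ rows of the matrix.

Applying this idea recursively, we obtain a smaller system of fixpoint constraints for arbitrary flow graphs (Theorem 3.3). Take a structured program of size $N$ and depth $d$ whose loops can terminate from every state of their entry invariant. The system then has size $O(ndN)$, and we have the following results.

- If there is no loop, the exact result is computed in $O(ndN)$ operations, however dense the octagons are. On Jourdan's sparse matrices, $n$ is replaced by the number of variables that occur in the statement or are related to one that does.
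- If the variables are integers that the invariants confine to $[-h,h]$, the least fixpoint is computed in $O(hndN)$ operations, all iterations included.
- In general, a loop on $k$ variables is solved exactly by at most $n$ independent analyses on at most $k+1$ variables.
- For Boolean programs of depth two, the bound falls from $O(N^3)$ to $O(N^2)$. This exponent is optimal for deterministic algorithms.

Statements that may block are allowed, but they and the statements enclosing them keep their quadratic cost.

Letting information bypass the code that does not concern it is an old idea. It underlies dependence flow graphs [11], the frame rule [16], sparse analysis [14] and access-based localization [15]. For octagons, the obstacle is that a test does affect the pairs it does not mention, and the sparse relational analysis of [14] relies on packs. The representation of an octagon by its projections on pairs, which we use, is that of [17, 18]. We know of no earlier linear bound per instruction for the unpacked analysis of programs with conditionals.

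Section 2 gives the definitions. Section 3 constructs the system and proves it exact, and Section 4 solves it. Section 5 proves the lower bound, and Section 6 concludes.

## 2 Definitions

### 2.1 Octagons

Let $V$ be a set of $n\ge2$ variables, which range either all over $\mathbb R$ or all over $\mathbb Z$. An *environment* over $P\subseteq V$ gives a value to each variable of $P$. We write $X|_P$ for the projection on $P$ of a set $X$ of environments. In intersections and inclusions, a set of environments over $P$ is understood to leave the other variables unconstrained. A *pair* is a two-element subset of $V$.

An *octagon* is a set of environments, possibly empty, defined by constraints $\pm u\pm v\le c$, where $u=v$ is allowed. Any intersection of octagons is an octagon, so every set $X$ lies in a smallest octagon $\alpha(X)$. The *bounds* of a non-empty octagon are the suprema on it of the non-zero forms $\pm u\pm v$. They are the entries of its canonical difference bound matrix (DBM), which is called strongly closed over $\mathbb R$ and tightly closed over $\mathbb Z$ [2, 13].

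We rely on the following classical property.

**Lemma 2.1.** *Let $X$ be an octagon and $P\subseteq V$ be non-empty. Then $X|_P$ is an octagon. If $|P|\ge2$, it is the intersection of the $X|_e$ over the pairs $e\subseteq P$.*

*Proof.* To eliminate a variable $x$, write the constraints on $x$ as upper and lower bounds of the form $\pm v+c$ or $c$. Over $\mathbb Z$, round $c$ to an integer. A value for $x$ exists if and only if each lower bound is at most each upper bound, and these conditions are octagonal. The second claim holds because each constraint has at most two variables. ∎

### 2.2 Programs and Invariants

An *instruction* $a$ consists of a non-empty set $\mathrm{var}(a)$ of variables, of size bounded by a fixed constant, and a binary relation on the environments over $\mathrm{var}(a)$. It leaves the other variables unchanged. We write $[\![a]\!]X$ for the image of $X$. A test $c?$ keeps the environments satisfying $c$. An assignment, possibly non-deterministic, gives each environment at least one successor. An assertion is the identity on its variables.

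An *elementary operation* is an intersection, join, projection, comparison or transfer function $X\mapsto\alpha([\![a]\!]X)$ on octagons over a bounded number of variables. For octagonal tests and assignments, it takes $O(1)$ arithmetic operations with the usual algorithms.

**Definition 2.2 (Statements).** A statement $S$, placed at a program point $\mathrm{in}(S)$, creates arcs and new points, one of which is $\mathrm{out}(S)$. It has one of three forms.

1. An instruction $a$. It creates $\mathrm{out}(a)$ and an arc labelled $a$ from $\mathrm{in}(a)$ to $\mathrm{out}(a)$.
2. A sequence $S_1;S_2$. We place $S_1$ at $\mathrm{in}(S)$ and $S_2$ at $\mathrm{out}(S_1)$, and set $\mathrm{out}(S)=\mathrm{out}(S_2)$.
3. A directed graph, possibly cyclic, whose edges carry statements $S_1,\dots,S_m$. It has a source without incoming edges, from which all nodes are reachable, and a distinct target. The source is $\mathrm{in}(S)$, the other nodes are new points, and the target is $\mathrm{out}(S)$. If $S_i$ is on an edge $g\to g'$, we place it at $g$ and add an unlabelled arc from $\mathrm{out}(S_i)$ to $g'$.

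We write $\mathrm{var}(S)$ for the set of variables occurring in $S$. Every arc entering a point created by $S$ is an arc of $S$. A *program* is a statement $\Pi$ with an octagon $I$, its precondition. Its *size* $N$ is its number of instructions and graph edges.

**Definition 2.3 (Inductive annotation).** An *annotation* $Y$ gives an octagon $Y_p$ over $V$ to each point $p$. It is *inductive* when:

- $I\subseteq Y_{\mathrm{in}(\Pi)}$;
- $[\![a]\!]Y_p\subseteq Y_q$ for each arc $p\to q$ labelled $a$;
- $Y_p\subseteq Y_q$ for each unlabelled arc $p\to q$.

Inductive annotations are closed under intersection, so there is a least one, which we denote by $O$. It is the least fixpoint of the octagon analysis with best transfer functions, and it is our reference for precision. On loop-free programs with octagonal instructions, it is what the usual algorithms compute. With loops, it is at least as precise as their result under any widening. An assertion $a$ is *proved* when it holds on $O_{\mathrm{in}(a)}|_{\mathrm{var}(a)}$.

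**Example 2.4.** Take the precondition $x_i\le u$ and $v\le y_i$, for $1\le i\le k$, and the program

$$\texttt{if } u\le v \texttt{ then } t:=u \texttt{ else } t:=v.$$

The first branch infers the $k^2$ relations $x_i\le y_j$. They do not follow from interval bounds, so the algorithms of [12] store them all. The join then removes them all. The output has $O(k)$ finite bounds. These include the new relations $t\le y_j$, which the pack $\{t,u,v\}$ alone would miss.

### 2.3 Totality

**Definition 2.5 (Total statement).** A statement $S$ is *total on* an annotation $Y$ when, from every environment of $Y_{\mathrm{in}(S)}$, at least one execution of $S$ reaches $\mathrm{out}(S)$.

The following lemma describes what a statement does outside its variables.

**Lemma 2.6.** *Let $S$ be a statement of $\Pi$ and $P\subseteq V$ be non-empty.*

1. *If $P\supseteq\mathrm{var}(S)$, the octagons $O_q|_P$, for the points $q$ of $S$, form the least inductive annotation of $S$ seen as a program over $P$ with precondition $O_{\mathrm{in}(S)}|_P$.*
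2. *If $P\cap\mathrm{var}(S)=\emptyset$, then $O_{\mathrm{out}(S)}|_P\subseteq O_{\mathrm{in}(S)}|_P$.*
3. *If $P\cap\mathrm{var}(S)=\emptyset$ and $S$ is total on an inductive annotation $Y$, then $Y_{\mathrm{in}(S)}|_P\subseteq Y_{\mathrm{out}(S)}|_P$.*

*Proof.* (1) Let $Z$ be that least annotation. By Lemma 2.1, the $O_q|_P$ form an inductive annotation, so $Z_q\subseteq O_q|_P$. Conversely, replace $O_q$ by $O_q\cap Z_q$ at the points created by $S$. The result is still inductive, since only arcs of $S$ enter these points. By minimality, $O_q\subseteq Z_q$.

(2) Use the same replacement with $Z_q=O_{\mathrm{in}(S)}|_P$, which the instructions of $S$ preserve.

(3) From any $\rho\in Y_{\mathrm{in}(S)}$, some execution ends in an environment $\rho'$. By inductiveness $\rho'\in Y_{\mathrm{out}(S)}$, and $\rho'$ agrees with $\rho$ on $P$. ∎

## 3 Constraints on Pairs of Variables

### 3.1 Scopes

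The construction is parameterized by a set of statements of $\Pi$, which we call *sealed*. Any choice is sound, and any choice of total statements is exact.

**Definition 3.1 (Scope and weight).** The *scope* $K(S)$ is the set of variables of the smallest sealed statement containing $S$, possibly $S$ itself. If there is no such statement, $K(S)=V$. The *weight* of the program is

$$w=\sum_{\text{instructions }a}|K(a)|\;+\sum_{\text{graphs }G}(\text{number of edges of }G)\cdot|K(G)|.$$

Let $E(K)$ be the set of pairs that meet $K$, so that $|E(K)|\le n|K|$. Let $K^\uparrow(S)$ be the scope of the parent of $S$, with $K^\uparrow(\Pi)=V$. We have

$$\mathrm{var}(S)\subseteq K(S)\subseteq K^\uparrow(S),$$

and the second inclusion is an equality unless $S$ is sealed.

We say that the pairs of $E(K^\uparrow(S))$ are *visible* at $\mathrm{in}(S)$ and at $\mathrm{out}(S)$. In particular, all pairs are visible at the end of the program, and the pairs needed to check an assertion are visible at that assertion.

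### 3.2 Generating Constraints

An unknown $\xi_{p,e}$ ranges over the octagons on the pair $e$. We create it only for some points $p$ and pairs $e$. A table $T_p$ tells, for every pair $e$, which unknown stands for $e$ at $p$.

**Definition 3.2 (Reduced system).** At $p=\mathrm{in}(\Pi)$, for every pair $e$, we set $T_p[e]=\xi_{p,e}$ and emit $\xi_{p,e}\supseteq I|_e$. A statement $S$ with entry $p$ and scope $K$ is then processed as follows.

1. *Instruction $a$, with exit $q$.* For $e\notin E(K)$, set $T_q[e]=T_p[e]$. For $e\in E(K)$, set $T_q[e]=\xi_{q,e}$ and emit
$$\xi_{q,e}\ \supseteq\ \alpha\Big([\![a]\!]\bigcap_{\text{pairs }f\subseteq e\cup\mathrm{var}(a)}T_p[f]\Big)\Big|_e. \tag{1}$$
2. *Sequence.* Process $S_1$, then $S_2$.
3. *Graph.* At each node $g\ne p$, set $T_g[e]=\xi_{g,e}$ for $e\in E(K)$, and $T_g[e]=T_p[e]$ otherwise. For each edge $g\to g'$ carrying $S_i$, process $S_i$, and for each $e\in E(K)$ emit
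$$\xi_{g',e}\ \supseteq\ T_{\mathrm{out}(S_i)}[e]. \tag{2}$$

The construction has two properties that we use below.

- **(A)** All the tables at the points of $S$ agree outside $E(K(S))$. This follows by induction, since scopes shrink as we enter sub-statements.
- **(B)** Every pair $f$ read in (1) belongs to $E(K)$. Indeed, $e\cup\mathrm{var}(a)$ has at most one variable outside $K$.

The right-hand sides are monotone, so the system has a least solution. The following theorem is our main result.

**Theorem 3.3.** *For any program and any choice of sealed statements, we have:*

1. *The reduced system has $O(n^2+nw)$ constraints and is built in that time. Each constraint reads $O(1)$ unknowns and is evaluated in $O(1)$ elementary operations.*
2. *For any solution $\sigma$, the annotation $\hat\sigma_p=\bigcap_e\sigma(T_p[e])$ is inductive.*
3. *Let $Y$ be an inductive annotation on which all sealed statements are total. Then $\sigma^Y(\xi_{p,e})=Y_p|_e$ defines a solution, and $\sigma^Y(T_p[e])\subseteq Y_p|_e$ whenever $e$ is visible at $p$.*
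4. *If all sealed statements are total on $O$, the least solution $\sigma^*$ satisfies $\sigma^*(T_p[e])=O_p|_e$ whenever $e$ is visible at $p$.*

*Proof.* (1) An instruction or a graph edge of scope $K$ emits $|E(K)|\le n|K|$ constraints. We keep a single table, updated in place. By (A), moving to another node of a graph only requires overwriting the entries of $E(K)$. The scopes are computed in time $O(n)$ per statement.

(2) The condition on $I$ is clear. Consider an arc $p\to q$ labelled $a$, an environment $\rho\in\hat\sigma_p$ and a successor $\rho'$. If $e\in E(K(a))$, the restriction of $\rho$ to $e\cup\mathrm{var}(a)$ lies in the intersection appearing in (1), so $\rho'|_e\in\sigma(T_q[e])$. Otherwise, $\rho'|_e=\rho|_e$ and $T_q[e]=T_p[e]$. Hence $\rho'\in\hat\sigma_q$.

For an unlabelled arc $q\to g'$ of a graph of scope $K$, we have $\sigma(T_q[e])\subseteq\sigma(T_{g'}[e])$. This follows from (2) if $e\in E(K)$, and from (A) otherwise.

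(3) Call $e$ *good at* $p$ when $\sigma^Y(T_p[e])\subseteq Y_p|_e$. This holds trivially when $T_p[e]=\xi_{p,e}$. So all pairs are good at $\mathrm{in}(\Pi)$, where the initial constraints are also satisfied. We prove the following claim by induction on $S$:

> If the pairs of $E(K^\uparrow(S))$ are good at $\mathrm{in}(S)$, then they are good at $\mathrm{out}(S)$, and $\sigma^Y$ satisfies the constraints emitted for $S$.

The induction establishes the hypothesis of the claim for every sub-statement, so it proves the third item. Write $p=\mathrm{in}(S)$, $q=\mathrm{out}(S)$ and $K=K(S)$. We first treat the constraints and the pairs of $E(K)$.

- If $S$ is an instruction $a$, let $e\in E(K)$ and $P=e\cup\mathrm{var}(a)$. By (B), all pairs $f\subseteq P$ are good at $p$. By Lemma 2.1, the intersection in (1) is thus contained in $Y_p|_P$. Its image under $a$ is contained in $Y_q|_P$. Since $Y_q|_P$ is an octagon, it also contains $\alpha$ of this image. Hence (1) holds. The pair $e$ is good at $q$ because $T_q[e]=\xi_{q,e}$.
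- If $S=S_1;S_2$, apply the claim to $S_1$ and then to $S_2$. Both have $K^\uparrow(S_i)=K$.
- If $S$ is a graph, the pairs of $E(K)$ are good at the source by hypothesis, and at the other nodes by construction. By the claim, they are good at each $\mathrm{out}(S_i)$. Since $Y_{\mathrm{out}(S_i)}\subseteq Y_{g'}$, constraint (2) holds.

Finally, let $e\in E(K^\uparrow(S))\setminus E(K)$. Then $S$ is sealed, hence total on $Y$, and $e$ is disjoint from $\mathrm{var}(S)$. By (A) and Lemma 2.6(3),

$$\sigma^Y(T_q[e])=\sigma^Y(T_p[e])\subseteq Y_p|_e\subseteq Y_q|_e .$$

(4) The second item and the minimality of $O$ give $O_p|_e\subseteq\sigma^*(T_p[e])$. The third gives $\sigma^*(T_p[e])\subseteq\sigma^O(T_p[e])\subseteq O_p|_e$. ∎

We always have $w\le nN$, so the reduced system is never asymptotically larger than the usual one.

### 3.3 Structured Programs

A *structured program* is built from assignments and assertions by sequences, conditionals and `while` loops. Conditions have a bounded number of variables.

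A conditional is a graph with two parallel edges, carrying $c?;S_1$ and $\neg c?;S_2$. A loop has three edges: an identity instruction from the source to the head, $c?;S$ from the head to itself, and $\neg c?$ from the head to the target. For the non-deterministic condition $*$, both tests are identities. The *depth* $d$ is the maximal nesting of conditionals and loops, taken to be at least 1.

**Theorem 3.4.** *In a structured program, seal all assignments, assertions, conditionals and loops. We have:*

1. *$w=O(dN)$.*
2. *If every loop is total on $O$, then every sealed statement is total on $O$.*

*Proof.* (1) An assignment or assertion contributes $O(1)$. A conditional or loop $S$ has $O(1)$ edges and instructions of its own, which contribute $O(|\mathrm{var}(S)|)$. This is at most a constant times the number of instructions in $S$. Each instruction lies in at most $d$ such statements.

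(2) Assignments and assertions are total. An execution starting in $O$ stays in $O$, so a sequence of total statements is total. Every environment passes one of the two tests of a conditional, so a conditional with total branches is total. We conclude by induction. ∎

The hypothesis holds for loops that terminate from all states, and for loops with condition $*$.

Suppose now that the program also has $b$ statements that may block, such as bare tests or diverging loops. Leaving them and their enclosing statements unsealed keeps the system exact, with $w=O(dN+bdn)$. For instance, the infinite main loop of a reactive program adds only $O(n)$ to the weight. Sealing them anyway is sound by Theorem 3.3(2), but may lose precision: in Example 2.4, sealing the test $u\le v$ on its own would lose $x_i\le y_j$.

## 4 Solving the Constraints

### 4.1 Loop-Free Statements

**Theorem 4.1.** *Assume that all graphs of $\Pi$ are acyclic and that the sealed statements are total on $O$. Then $O(nw)$ elementary operations suffice to update the canonical DBM of $I$ in place into that of $O_{\mathrm{out}(\Pi)}$, or to report that this octagon is empty, and to check all assertions. For a loop-free structured program, this is $O(ndN)$.*

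*Proof.* By construction, $T_p[e]$ is an unknown attached to a point from which $p$ is reachable. The system is therefore acyclic, and we obtain $\sigma^*$ by evaluating each constraint once, in topological order. The initial constraints need not be generated, because $I|_e$ is a submatrix of the input and is read when needed. At the end, we write back the pairs whose table entry has changed. Theorem 3.3(4) gives correctness. ∎

An existing analyzer that uses best transfer functions can thus apply this algorithm to its loop-free fragments. None of its iterates changes, whatever its widening.

### 4.2 Sparse Matrices

Our method combines with that of Jourdan [12], whose definitions we recall over $\mathbb R$. A DBM $B$ is indexed by the variables and their opposites $\bar u$, and $B_{uv}$ bounds $u-v$. Its *strengthening* is

$$\mathcal S(B)_{uv}=\min\{B_{uv},\ (B_{u\bar u}+B_{\bar vv})/2\}.$$

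The matrix $B$ is *weakly closed* when its diagonal is null and $\mathcal S(B)$ is strongly closed. Only its finite entries are stored.

**Theorem 4.2.** *Under the hypotheses of Theorem 4.1, assume that $\Pi$ is itself sealed and that $I$ is given by a weakly closed DBM $B$ over $\mathbb R$. Let $K=\mathrm{var}(\Pi)$, and let $P$ consist of $K$ and of the variables linked to $K$ by a finite entry of $B$. Then $B$ can be updated into a weakly closed DBM for $O_{\mathrm{out}(\Pi)}$ with $O(|P|\,w)$ elementary operations and matrix accesses.*

*Proof.* If $|P|=1$, add any variable to $P$. Run the algorithm of Theorem 4.1 over $P$, computing the entries of $\mathcal S(B)$ on demand. By Lemma 2.6(1), this gives the bounds of $O_{\mathrm{out}(\Pi)}$ on the pairs of $P$ that meet $K$. Write them into $B$, obtaining $B'$. We check that $\mathcal S(B')$ is the canonical DBM of $O_{\mathrm{out}(\Pi)}$.

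By Lemma 2.6(2) and (3), the bounds that do not involve $K$ are unchanged. So all unary entries of $B'$ are exact, and $\mathcal S(B')$ is correct outside $K$. The entries just written are exact bounds, so strengthening leaves them unchanged.

There remain the entries between $K$ and a variable $v\notin P$. Let $J=I|_{\{v\}}$. The entries of $\mathcal S(B)$ between $K$ and $v$ follow from unary ones, so $I|_{K\cup\{v\}}=I|_K\times J$. For each $t\in J$, the slices at $v=t$ of the octagons $O_q|_{K\cup\{v\}}$ form an inductive annotation over $K$ with precondition $I|_K$. By Lemma 2.6(1), they contain the $O_q|_K$. Hence

$$O_{\mathrm{out}(\Pi)}|_{K\cup\{v\}}=O_{\mathrm{out}(\Pi)}|_K\times J.$$

The bounds between $K$ and $v$ are therefore exactly those given by strengthening. ∎

### 4.3 Thresholds

We now allow loops. From here on, we assume that every variable occurs in the program, so that $n^2\le nw$.

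**Theorem 4.3.** *Let $\Theta$ be a non-empty, finite, sorted set of numbers. In $O(|\Theta|\,nw)$ elementary operations, one computes a solution $\sigma$ of the reduced system such that:*

1. *If $Y$ is an inductive annotation whose finite bounds lie in $\Theta$ and on which the sealed statements are total, then $\sigma(T_p[e])\subseteq Y_p|_e$ whenever $e$ is visible at $p$.*
2. *If $O$ is such an annotation, then $\sigma(T_p[e])=O_p|_e$ whenever $e$ is visible at $p$.*

*Proof.* Restrict each unknown to be either empty or defined by its eight forms with constants in $\Theta\cup\{+\infty\}$. Start with all unknowns empty and run a worklist algorithm. When a constraint is violated, raise the constants of its left-hand side as little as possible.

Each constant only moves upward in $\Theta$, so each unknown changes $O(|\Theta|)$ times. Each constraint reads $O(1)$ unknowns, so it is evaluated $O(|\Theta|)$ times.

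By monotonicity, the iteration stays below every solution of the restricted form, and $\sigma^Y$ is one of them. Theorem 3.3(3) gives the first item. Theorem 3.3(2) gives the other inclusion of the second. ∎

If the variables are integers that $O$ confines to $[-h,h]$, for an integer $h\ge1$, we take $\Theta=\{-2h,\dots,2h\}$. A structured program whose loops are total on $O$ is then analyzed exactly in $O(hndN)$ operations.

### 4.4 Arbitrary Loops

When no such bound is known, least fixpoints can be computed, for suitable instructions, by policy iteration [8, 20]. The next theorem lets any exact solver work on small packs.

**Theorem 4.4.**

1. *Let $L$ be a statement that is total on $O$, and let $K=\mathrm{var}(L)$. The pairs of $O_{\mathrm{out}(L)}$ that meet $K$ are obtained from those of $O_{\mathrm{in}(L)}$ by at most $n$ independent analyses of $L$, each over at most $|K|+1$ variables. The other pairs are unchanged.*
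2. *For a structured program whose loops are total on $O$, the final octagon and the proved assertions are computed with $O(ndN)$ elementary operations, plus at most $n$ such analyses for each outermost loop.*

*Proof.* (1) Analyze $L$ over $K\cup\{v\}$ for each $v\notin K$, or over $K$ if $K=V$. By Lemma 2.1, the preconditions only involve pairs that meet $K$. Then apply Lemma 2.6.

(2) Evaluate $\sigma^*$ in topological order, as in Theorem 4.1, treating each outermost loop $L$ as one step. By Theorem 3.3(4), on the pairs meeting $\mathrm{var}(L)$, the values of $\sigma^*$ at the entry and exit of $L$ are those of $O$. So the first item performs this step. By Lemma 2.6(1), the same analyses decide the assertions inside $L$. ∎

One may also use a widening directly on the unknowns at loop heads, bound by bound. Each round then costs $O(nw)$, no closure of the whole matrix is needed, and the result is sound by Theorem 3.3(2). We do not claim that it equals the result of widening whole DBMs.

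## 5 A Lower Bound

A *Boolean program* is a structured program over $\mathbb Z$ with precondition $\{0,1\}^V$ and the following restrictions:

- its assignments are $x:=y$ and the non-deterministic $x:=[0,1]$;
- its conditionals and assertions test inequalities $x\le y$;
- its loops have condition $*$.

Our machines are deterministic random access machines (RAMs) with the usual arithmetic and Boolean operations on words.

**Theorem 5.1.** *Consider the problem of deciding whether $O$ proves the final assertion of a Boolean program of size $N$ and depth two. On a deterministic RAM with $O(\log N)$-bit words:*

1. *It can be solved in time $O(N^2)$.*
2. *It cannot be solved in time $O(N^{2-\varepsilon})$, for any $\varepsilon>0$.*

The first item follows from Theorems 3.4 and 4.3, with $\Theta=\{-2,\dots,2\}$. For the second, we make the analysis of a program of size $N$ simulate about $N^2$ machine steps, and then diagonalize. Unconditional bounds were obtained in this way for pebble games [1, 3].

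### 5.1 Simulating Machines

A *grid system* of side $\ell$ has unknown subsets of $\{0,\dots,\ell-1\}^2$ and rules of three kinds:

- **(a)** $A\supseteq\{0,\dots,\ell-1\}^2$;
- **(b)** $A\supseteq B\cap C$, where $B=C$ is allowed;
- **(c)** $A\supseteq\{(i,j)\mid(f(i),g(j))\in B\}$, for partial maps $f$ and $g$ given by tables.

The next lemma adapts the simulation of RAMs by cyclic circuits due to Heath, Kolesnikov and Ostrovsky [10] and to Heath [9]. Read-once memory and order-preserving routing come from these works. We give a proof because we need the wiring to have the form (c). We call a quantity *small* when it is $s^{O(1)}$.

**Lemma 5.2.** *Fix a RAM that, on $s$-bit inputs, uses words of small length and halts within $2^ss^{O(1)}$ steps. Given an input, one can build in time $2^{s/2}s^{O(1)}$ a grid system of side $2^{s/2}s^{O(1)}$ with a small number of rules, together with a cell $(i,j)$ and an unknown $A$. The machine accepts if and only if $(i,j)\in A$ in the least solution.*

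*Proof.* **Read-once memory.** Store the memory in a binary trie of small depth, with null pointers for untouched subtrees. Each access reads the nodes on one path from the root and replaces all of them by fresh copies. No node is then read twice.

Slow the machine down so that each step reads at most one node and writes at most one. Let the record $r_t$ contain the node written at step $t$ and the local state, which includes the input and the path being copied. Records have small length, and pointers are step numbers.

Choose an even $m=s+O(\log s)$ such that the run ends before step $\tau=2^{m-1}$, and let the machine idle after halting. For $0\le t<\tau-1$, let $p(t)\le t$ be the pointer followed from state $r_t$. If no node is read, set $p(t)=\tau+t$, and define $r_x=0$ for all $x\ge\tau$. The map $p$ is injective. Small circuits compute $p(t)$ from $(t,r_t)$, and $r_{t+1}$ from $(t,r_t,r_{p(t)})$. The answer is a bit of $r_{\tau-1}$.

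**Routes.** A *position* is an $m$-bit number. We send a packet from position $t$ to position $p(t)$.

For $0\le k\le m$, let $\pi$ be the number formed by the $k$ leading bits of $p(t)$. Let $i$ be the number of $t'<t$ such that $p(t')$ has the same $k$ leading bits. By injectivity, $i<2^{m-k}$. Put

$$x_k(t)=\pi\,2^{m-k}+i.$$

Then $x_0(t)=t$ and $x_m(t)=p(t)$. Packets with the same $\pi$ occupy consecutive positions, in chronological order.

For $k<m$, let $b_k(t)$ be the bit of $p(t)$ that follows $\pi$. For $0\le j\le m$, let $x_{k,j}(t)$ have the $j$ low bits of $x_{k+1}(t)$ and the other bits of $x_k(t)$. This position also begins with $\pi$.

We claim that two packets $t<t'$ with the same $b_k$ never have the same $x_{k,j}$. Otherwise, they would share $\pi$, and we would have

$$0<x_{k+1}(t')-x_{k+1}(t)\le x_k(t')-x_k(t)<2^j,$$

although the first difference is a multiple of $2^j$.

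**Arrays.** We use a small number of partial arrays indexed by positions. Their intended contents are as follows.

- $R[x]=r_x$.
- $L_k[x_k(t)]=(p(t),x_0(t),\dots,x_k(t))$.
- $Q_k[x_k(t)]$ holds, for $b=0$ and $b=1$, the number of packets $t'\le t$ with the same $\pi$ and with $b_k(t')=b$.
- $M_{k,b,j}[x_{k,j}(t)]=(p(t),x_0(t),\dots,x_{k+1}(t))$ for $b=b_k(t)$. This is well defined by the claim.
- Each array $L$ or $M$ has a twin $L'$ or $M'$, which holds at the same positions the same data together with $r_{p(t)}$.

The cells are filled by the following steps.

1. $R[0]$ and the $R[x]$ for $x\ge\tau$ are constants. For $x<\tau-1$, $L_0[x]$ is computed from $R[x]$.
2. $Q_k[x]$ is computed from $L_k[x]$ if $2^{m-k}$ divides $x$, and from $L_k[x]$ and $Q_k[x-1]$ otherwise.
3. $M_{k,b,0}[x]$ is computed from $L_k[x]$ and $Q_k[x]$, provided the packet has bit $b$.
4. $M_{k,b,j+1}[x]$ is copied from $M_{k,b,j}[x]$ or from $M_{k,b,j}[x\oplus2^j]$, provided the next position of that packet is $x$. These are two separate steps. $L_{k+1}[x]$ is copied from $M_{k,b,m}[x]$, for either $b$.
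5. $L'_m[x]$ is computed from $L_m[x]$ and $R[x]$. The packet carries its route, so it returns through the twins by the reverse moves.
6. For $0<x<\tau$, $R[x]$ is computed from $R[x-1]$ and $L'_0[x-1]$.

All these steps have the same shape. There are at most two operand cells, at positions among $x$, $x-1$ and $x\oplus2^j$. If the operands are filled, a small circuit applied to them and to $x$ decides whether to fill a cell at $x$, and computes its content.

From intended contents, the steps produce only intended contents. Conversely, by induction on $t$, they fill $R[t]$ and all the cells of packet $t$. Indeed, beyond its own cells, this packet needs only $R[t]$, $R[p(t)]$ and cells $Q_k$ of earlier packets.

**Grid.** Split a position $x$ into its two halves $(i,j)$, so that $\ell=2^{m/2}$. For each bit of an array and each wire of a circuit, take two unknown sets: the positions where it is known to be 0, and those where it is known to be 1.

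- Constants come from rule (a), and the bits of $x$ from rule (c) applied to a full set, with partial identity maps.
- Reading at $x\oplus2^j$ takes one rule (c) per set. Reading at $x-1$ takes two, according to whether the low half is zero.
- Conjunctions and disjunctions take rules (b). Negation exchanges the two sets.
- Before an output set is added to an array, it is intersected with the set where the circuit decides to fill the cell, and with the sets where the operands are filled. The set where an operand is filled is the union of the two sets of its first bit.

The intended contents, with the wire values they induce, satisfy these rules. The rules also reproduce every filling step. So the least solution describes exactly the intended contents of the arrays. We select the answer bit of $R[\tau-1]$. ∎

### 5.2 Encoding Grid Systems

**Lemma 5.3.** *Given a grid system of side $\ell$ with $\nu$ rules, a cell $(i,j)$ and an unknown $A$, one can build in time $O(\nu^2\ell)$ a Boolean program of depth two whose final assertion is proved if and only if $(i,j)\notin A$ in the least solution.*

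*Proof.* Add a scratch unknown $Z$. For each unknown $B$, take *row variables* $B_0,\dots,B_{\ell-1}$ and *column variables* $B'_0,\dots,B'_{\ell-1}$. Take one more variable $z$.

For $X\subseteq\{0,1\}^V$, let $F(X)$ be the set of $(u,v)$, with $u$ a row variable and $v$ a column variable, such that some $\rho\in X$ has $\rho(u)=1$ and $\rho(v)=0$. We view $F(X)$ as a Boolean matrix. Since $u\le v$ is octagonal, $F(\alpha(X))=F(X)$.

Call an octagon $X\subseteq\{0,1\}^V$ *proper* when it contains the two constant environments. The pointwise majority of three Boolean environments agrees, on any two variables, with one of the three. So $X$ is closed under majority. Taking the zero environment as third argument, a proper octagon is closed under pointwise minimum.

We write $x:=\max(y,y')$ for `if` $y\le y'$ `then` $x:=y'$ `else` $x:=y$, and similarly for $\min$. Tests and copies are exact on octagons, so the analysis of such a statement returns $\alpha$ of the concrete image. The following operations keep an octagon proper and change $F$ only as stated.

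1. For row variables, $u:=\max(u_1,u_2)$ makes row $u$ the union of rows $u_1$ and $u_2$. For column variables, $v:=\min(v_1,v_2)$ makes column $v$ the union of columns $v_1$ and $v_2$. Likewise, $u:=u_1$ copies a row and $v:=v_1$ copies a column. This is immediate from the definition of $F$.
2. For column variables, $v:=\max(v_1,v_2)$ makes column $v$ the intersection of columns $v_1$ and $v_2$. Indeed, the minimum of witnesses for $(u,v_1)$ and $(u,v_2)$ is a common witness.
3. The assignment $u:=[0,1]$ fills row $u$, as the zero environment shows.
4. Let $U$ be a set of row variables and $W$ a set of column variables. Run $z:=[0,1]$, then $u:=\min(u,z)$ for each $u\in U$, then $v:=\max(v,z)$ for each $v\in W$. This *erases* $U\times W$ from $F$.

To check the last operation, note that it only lowers row variables and raises column variables. So it preserves every constraint $u\le v$, and it establishes $u\le z\le v$ on $U\times W$. A witness for any other $(u,v)$ survives, with $z=1$ if $v\notin W$, and with $z=0$ if $u\notin U$.

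A proper octagon *encodes* a valuation of the unknowns other than $Z$ when

$$F=\{(B_i,B'_j)\mid B\ne Z,\ (i,j)\in B\}.$$

Copying $z$ into all other variables encodes the empty valuation. A rule $D\supseteq H$ is executed in four stages.

- First, put $H$ in the block $Z\times Z'$. For rule (a), run $Z_i:=[0,1]$ for all $i$. For rule (b), run all the $Z_i:=\max(B_i,C_i)$ and then all the $Z'_j:=\max(B'_j,C'_j)$. For rule (c), run $Z_i:=B_{f(i)}$ and then $Z'_j:=B'_{g(j)}$, wherever $f$ and $g$ are defined. Only the rows and columns of $Z$ change.
- Second, erase these rows and columns outside the block $Z\times Z'$. The matrix $F$ is now block diagonal.
- Third, run all the $D_i:=\max(D_i,Z_i)$ and then all the $D'_j:=\min(D'_j,Z'_j)$. The block $D\times D'$ becomes $D\cup H$. The other blocks not involving $Z$ are unchanged.
- Fourth, erase the rows and columns of $Z$.

This takes $O(\nu\ell)$ instructions, and the result encodes the valuation after application of the rule.

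The program consists of the initialization, a loop `while` $*$ whose body executes each rule once, and the assertion $A_i\le A'_j$. Let $\Phi$ be the abstract effect of the body. The invariant at the loop head is the limit of the finite chain $X_{k+1}=\alpha(X_k\cup\Phi(X_k))$, where $X_0$ is the octagon after initialization. By induction, $X_k$ encodes the valuation after $k$ rounds of rules. So the limit encodes the least solution, and it entails $A_i\le A'_j$ exactly when $(i,j)\notin A$. ∎

*Proof of Theorem 5.1(2).* We use the diagonal argument of the time hierarchy theorem [5]. Read an $s$-bit string $y$ as a padded description of a RAM program and of a word length at most $s^2$. Let $\Delta$ be the set of $y$ whose program does not accept $y$ within $2^s$ steps. A universal machine decides $\Delta$ and satisfies the hypotheses of Lemma 5.2. The two lemmas reduce $\Delta$ to our problem, with $N=2^{s/2}s^{O(1)}$.

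Suppose that the problem is solved in time $O(N^{2-\varepsilon})$, where we may take $\varepsilon\le1$. Then some program decides $\Delta$ in time $2^{(1-\varepsilon/2)s}s^{O(1)}$ with $O(s)$-bit words. For large $s$, this is less than $2^s$. On its own padded description, this program accepts if and only if it does not, a contradiction. ∎

## 6 Conclusion

We have shown that a total statement on $k$ variables can be analyzed exactly with $O(k)$ rows of a DBM. For structured programs of bounded depth whose loops are total, the fixpoint system shrinks from quadratic to linear size per instruction. The running time shrinks likewise when there is no loop, or when the variables are integers in a fixed range. For Boolean programs of depth two, the resulting exponent is optimal among deterministic algorithms.

Several questions remain. Our lower bound concerns constant depth, and does not tell whether the factor $d$ is necessary. For loops over unbounded values, we provide an exact decomposition and a cheap widening, but we do not reproduce at linear cost the closure that usually follows a widening. Finally, we have not implemented these algorithms. Their practical benefit will depend on the weight of real programs, and in particular on how many of their statements can be shown not to block.
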